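\documentclass[onecolumn,10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\loo}{\mathrm{loo}}

\begin{document}

\title{Consistency of the span rule for support vector machines in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The span rule estimates all the leave-one-out predictions of a support vector machine from a single fit. Since its introduction in 2000, it has been justified by assuming that the support vectors do not change when an example is removed, while the high-dimensional theory of approximate cross-validation has required a differentiable loss. We prove that the rule is consistent, with a polynomial rate, for convex piecewise linear losses. The features may be infinite-dimensional and need not be Gaussian or have independent coordinates. A bound on their moments of some order $q>2$ is enough, and the same bound with $q=2$ is not. The result covers kernel quantile regression and support vector regression with continuous responses, and the linear soft margin classifier with smoothly distributed inputs and arbitrary labels. After a vanishing random perturbation of the targets, the moment bound is the only hypothesis. The analysis starts from the characterization of the optimal coefficients by the resolvent of the loss, which gives one scalar coordinate per example in which the distance from a change of support can be controlled.
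\end{abstract}

\section{Introduction}

Leave-one-out cross-validation is a natural way to assess a learning method when the number of features is comparable with the number $n$ of examples, since holding out a fixed fraction of the data then causes a bias that does not vanish. Its cost is $n$ additional fits. For support vector machines, \citet{VC00} and \citet{OW00} proposed a closed-form substitute, known as the \emph{span rule}, which became a standard criterion for tuning kernels \citep{Chapelle02, Gold03}. The formula is exact if deleting an example leaves the status of every other example unchanged. This hypothesis, also used in later extensions \citep{Sarafis18}, is implausible in high dimension. Heuristically, one deletion moves each of the other predictions by about $n^{-1/2}$, so that about $\sqrt n$ examples should enter or leave the margin. The formula is nevertheless accurate in experiments \citep{Wang18}. To our knowledge, its consistency in this regime has remained unproved, even for a linear kernel and Gaussian inputs.

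We address this question for problems of the form
\begin{equation}\label{eq:primal}
\min_{w\in\Hs}\left(\sum_{i=1}^n\psi\left(\ip{\phi_i}{w}-y_i\right)+\frac{\|w\|^2}{2}\right),
\end{equation}
where $\Hs$ is a separable Hilbert space, and $\psi:\R\to\R$ is convex and piecewise linear, with $m\geq1$ kinks and Lipschitz modulus $L$. The examples $(\phi_i,y_i)$ are $n\geq3$ independent copies of a pair $(\phi,y)\in\Hs\times\R$ with $\|\phi\|\leq R$, whose distribution may depend on $n$. The losses are summed and not averaged, so an example can have an effect of order one on its own prediction.

We first recall the resolvent characterization of \citet{Dinuzzo10}, which was devised for the analysis of optimization algorithms, and use it to attach a \emph{slack} to every example. Then, we bound the error of the span rule in terms of the distribution of the slacks. Finally, we control this distribution for regression and for classification, and obtain consistency in both cases.

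\section{Solution characterization and the span rule}\label{sec:char}

Table \ref{tab:loss} lists the main instances of (\ref{eq:primal}). Let $w$ denote the unique solution, $z_i=\ip{\phi_i}{w}$ the predictions, and $r_i=z_i-y_i$ the residuals. Optimality means that
\begin{equation}\label{eq:kkt}
w=\sum_{i=1}^n c_i\phi_i,\qquad -c_i\in\partial\psi(r_i),
\end{equation}
for some $c\in\R^n$. In particular, $|c_i|\leq L$. If there are several such vectors, we take the one of least Euclidean norm. The leave-one-out prediction is $z_i^{\loo}=\ip{\phi_i}{w^{(i)}}$, where $w^{(i)}$ solves (\ref{eq:primal}) without the $i$-th term.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Method & $\psi(t)$, up to a factor & $\phi_i$ & $y_i$\\
\hline
Soft margin classifier & $(-t)_+$ & $\lambda_iK(x_i,\cdot)$ & $1$\\
Least absolute deviations & $|t|$ & $K(x_i,\cdot)$ & response\\
Quantile regression & $(1-a)\,t_++a\,(-t)_+$ & $K(x_i,\cdot)$ & response\\
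Support vector regression & $(|t|-a)_+$ & $K(x_i,\cdot)$ & response\\
\hline
\end{tabular}
\caption{Instances of (\ref{eq:primal}) for a kernel $K$ and inputs $x_i$. Here $\lambda_i\in\{-1,1\}$ is a class label, and $a$ is the quantile level or the half-width of the tube.}\label{tab:loss}
\end{table}

Let $J_\alpha=(\mathbf I+\alpha(\partial\psi)^{-1})^{-1}$. \citet{Dinuzzo10} shows that the inclusions in (\ref{eq:kkt}) can be written, for any numbers $\alpha_i>0$, as the equations
\begin{equation}\label{eq:res}
c_i=-J_{\alpha_i}(\alpha_ir_i-c_i).
\end{equation}
Take first $\alpha_i=1$, and put $J=J_1$ and $v_i=r_i-c_i$. Then
\begin{equation}\label{eq:minty}
-c_i=J(v_i),\qquad r_i=v_i-J(v_i),
\end{equation}
and both right-hand sides are non-decreasing in $v_i$. This is the parametrization of a monotone graph due to \citet{Minty62}. For each kink $t$ with $\partial\psi(t)=[a,b]$, the function $J$ has slope one on $(t+a,t+b)$. We call the $2m$ end points of these intervals \emph{breakpoints}. Everywhere else, $J$ has slope zero. The \emph{margin set} is
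\[
A=\{i: J'(v_i)=1\}=\{i: -c_i\text{ is interior to }\partial\psi(r_i)\}.
\]
For a set of indices $I$, let $\Pi(I)$ denote the orthogonal projection onto $\{\phi_j:j\in I\}^\perp$.

\begin{defin}[Span rule]
The \emph{span} of example $i$ and the corresponding estimate of $z_i^{\loo}$ are
\[
S_i=\|\Pi(A\setminus\{i\})\phi_i\|,\qquad \hat z_i=z_i-c_iS_i^2 .
\]
\end{defin}

Let $\mathbf K$ be the matrix with entries $k_{ij}=\ip{\phi_i}{\phi_j}$. When $\mathbf K_{AA}$ is invertible, $S_i^2=1/(\mathbf K_{AA}^{-1})_{ii}$ for $i\in A$, and $S_i^2=k_{ii}-\mathbf K_{iA}\mathbf K_{AA}^{-1}\mathbf K_{Ai}$ otherwise. Thus, one factorization gives all the estimates. This is the form of the rule for machines without a free offset. A penalized offset is obtained by adding a constant to the kernel.

Observe that (\ref{eq:res}) expresses $c_i$ as a function of $z_i-c_i/\alpha_i$ and $y_i$. The choice $\alpha_i=1/k_{ii}$, from which \citet{Dinuzzo10} derives coordinate descent, removes the $i$-th term from the prediction and freezes the other coefficients. It gives the quantity in the leave-one-out bound of \citet{JH99}. The span rule is the choice $\alpha_i=1/S_i^2$, which also accounts for the reaction of the margin set.

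Let $d_i$ be the distance from $v_i$ to the nearest breakpoint. By (\ref{eq:minty}),
\begin{equation}\label{eq:d}
d_i=\begin{cases}
\text{distance from $r_i$ to the nearest kink}, & i\notin A,\\
\text{distance from $-c_i$ to the end points of $\partial\psi(r_i)$}, & i\in A.
\end{cases}
\end{equation}
In the second case $d_i\leq L$. The coefficient of a margin example with a small span is very sensitive to perturbations, and the next definition takes this into account.

\begin{defin}[Slack]
The \emph{slack} of example $i$ is $\sigma_i=d_i$ if $i\notin A$, and $\sigma_i=d_iS_i$ if $i\in A$.
\end{defin}

\section{Accuracy of the span rule}

For $u\in\Hs$, write $|u|_q=(\E|\ip{u}{\phi}|^q)^{1/q}$. We need one condition on the features and one on the slacks. The second will be derived from properties of the data in sections \ref{sec:reg} and \ref{sec:class}.

\begin{defin}[Spread features]\label{def:spread}
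Let $0\leq\theta<1$, $q\geq2$ and $B>0$. The features are $(\theta,q,B)$-\emph{spread} if, whenever $\|u\|\leq1$ and $t\geq0$,
\[
\Prob\left(|\ip u\phi|\leq t\right)\geq\theta\quad\Longrightarrow\quad |u|_q\leq B\left(t+n^{-1/2}\right).
\]
\end{defin}

For $\theta=0$, this is just the moment bound
\begin{equation}\label{eq:flat}
|u|_q\leq B\|u\|/\sqrt n,\qquad u\in\Hs .
\end{equation}
It holds in the usual high-dimensional scaling, where $\phi=\xi/\sqrt d$, the one-dimensional marginals of $\xi\in\R^d$ have bounded $q$-th moments, and $n/d$ is bounded. Positive values of $\theta$ allow kernels with large eigenvalues, see Theorem \ref{thm:kernels}.

\begin{defin}[Non-degenerate problem]
Let $\rho\geq1$. The problem is $\rho$-\emph{non-degenerate} if, for samples of size $n-1$ and of size $n$, we have $\Prob(\sigma_1\leq s)\leq\rho s$ for all $s\geq1/n$.
\end{defin}

The main result follows. All proofs are in Appendix B.

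\begin{thm}\label{thm:main}
Suppose that the features are $(\theta,q,B)$-spread with $q>2$, and that the problem is $\rho$-non-degenerate. Let
\[
\Omega=\{|A|\geq5\theta n\},\qquad \kappa=\frac{q-2}{9q}.
\]
Then, for a constant $C$ that depends only on $\psi,R,\theta,q,B$,
\begin{equation}\label{eq:main}
\E\left[\one_\Omega\,\frac1n\sum_{i=1}^n\left|\hat z_i-z_i^{\loo}\right|\right]\leq C\rho\,n^{-\kappa}\log^2n .
\end{equation}
\end{thm}

The event $\Omega$ can be checked from the fit, and it is the sure event when $\theta=0$. In that case, the span rule also estimates the risk of the trained machine.

\begin{cor}\label{cor:risk}
Under the hypotheses of Theorem \ref{thm:main} with $\theta=0$, let $V:\R^2\to[0,1]$ be measurable and $1$-Lipschitz in its first argument, and let $(\phi,y)$ be a new example. Then
\[
\E\left|\frac1n\sum_{i=1}^nV(\hat z_i,y_i)-\E\left[V(\ip\phi w,y)\mid w\right]\right|\leq C\rho\,n^{-\kappa}\log^2n .
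\]
\end{cor}

The closest earlier results concern approximate leave-one-out formulas based on a Newton step. \citet{RM20} prove their consistency in high dimension for smooth losses and regularizers. \citet{Auddy24} allow an $\ell_1$ term in the regularizer, and \citet{Bellec25} treats general non-smooth strongly convex regularizers. These theorems assume Gaussian inputs and a differentiable loss. \citet{Wang18} derive formulas for non-differentiable losses, including the hinge loss, and validate them numerically. For the losses in Table \ref{tab:loss}, the curvature is either zero or infinite, so the Hessian is replaced by a projection, which is a discontinuous function of the data. As in \citet{Auddy24}, one step of our proof shows that the active set changes little. Here this is not sufficient, since the changes depend on the deleted example and a single one can alter its span by an amount of order one. We therefore compare the span with two projections, built from the slacks, that are independent of the deleted example.

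The requirement $q>2$ cannot be weakened to $q=2$.

\begin{thm}\label{thm:counter}
For every $n\geq3$, there is a $48$-non-degenerate problem with $\psi(t)=|t|$, $R=1$ and $(0,2,1)$-spread features, for which the left-hand side of (\ref{eq:main}) is at least $1/(4e)$.
\end{thm}

The next result verifies Definition \ref{def:spread} for common non-linear kernels.

\begin{thm}\label{thm:kernels}
Let $\phi=\pm K(x,\cdot)$, where $x$ has a log-concave distribution on the unit ball of $\R^d$. Let $K$ be a Gaussian kernel, or $K(x,x')=h(x^Tx')$ for a power series $h$ with non-negative coefficients and $h(1)<\infty$. Suppose that one of the following conditions holds:
\begin{enumerate}
\item $K$ is of the second type and $h$ is a polynomial,
\item $\|\E xx^T\|\leq n^{-\beta}$ for some $\beta>0$.
\end{enumerate}
Then, for every $\theta\in(0,1)$, the features are $(\theta,4,B)$-spread, where $B$ depends only on $\theta$, $\beta$, and $h$ or the width of the Gaussian kernel.
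\end{thm}

\section{Regression}\label{sec:reg}

When only $y_i$ varies, the variable $v_i$ is a strictly monotone function of it. It moves with speed $1$ outside the margin set and with speed $1/S_i^2$ inside. Hence, states with a small span are crossed quickly, and small slacks are unlikely.

\begin{thm}\label{thm:reg}
Suppose that $y$ has a conditional density given $\phi$ that is bounded by $\rho_0$. Then the problem is $\rho$-non-degenerate with $\rho=\max\{1,4m(1+2R)\rho_0\}$. Consequently, (\ref{eq:main}) holds whenever the features are spread with $q>2$.
\end{thm}

No model for the dependence of $y$ on $\phi$ is required. If $\theta>0$, it remains to examine the event that the margin set is small. On this event, the training predictions need no correction.

\begin{thm}\label{thm:small}
In the setting of Theorem \ref{thm:reg}, suppose that the following conditions hold:
\begin{enumerate}
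\item The features are $(\theta,q,B)$-spread, with $\theta>0$ and $q>2$,
\item $\psi(t)\to+\infty$ as $|t|\to\infty$, and $\E|y|<\infty$,
\item The conditional density of $y$ is at least $p>0$ on $[-T,T]$.
\end{enumerate}
Then, with $C$ as in Theorem \ref{thm:main} and $C_0$ depending only on $\psi$ and $R$,
\[
\E\left[\one_{\Omega^c}\,\frac1n\sum_{i=1}^n\left|z_i-z_i^{\loo}\right|\right]\leq\frac{C_0(1+\E|y|)}{T}+\frac{9\theta}{p}+C\rho\left(1+\frac1p\right)n^{-\kappa}.
\]
\end{thm}

For instance, let $y$ be a uniformly bounded function of the input plus Gaussian noise of fixed variance, and take a kernel as in Theorem \ref{thm:kernels}. Consider the estimate that equals $\hat z_i$ on $\Omega$ and $z_i$ otherwise. By choosing $T$ large and then $\theta$ small, its mean error as $n\to\infty$ can be made as small as desired, without any knowledge of the spectrum of the kernel.

\section{Classification}\label{sec:class}

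For the soft margin classifier all the targets equal one, so that Theorem \ref{thm:reg} does not apply. With a linear kernel, their role can be played by the component of the input along the weight vector.

\begin{thm}\label{thm:svm}
Let $\psi(t)=L(-t)_+$, $y=1$ and $\phi=\lambda x$, where $x\in\R^d$ and the label $\lambda\in\{-1,1\}$ has an arbitrary conditional distribution given $x$. Suppose that the following conditions hold:
\begin{enumerate}
\item Inequality (\ref{eq:flat}) holds for some $q>2$, and $\E\|x\|^2\geq1/B$,
\item The input has a density $f$ such that $\int_{e^\perp}\sup_{t\in\R}f(a+te)\,da\leq B\sqrt n$ for every unit vector $e$.
\end{enumerate}
Then, for a constant $C$ that depends only on $L,R,q,B$,
\[
\E\left[\frac1n\sum_{i=1}^n\left|\hat z_i-z_i^{\loo}\right|\right]\leq Cn^{-\kappa}\log^3n,
\]
and the number of errors predicted by the span rule satisfies
\[
\E\left|\frac{\#\{i:\hat z_i\leq0\}}{n}-\Prob\left(\lambda\,x^Tw\leq0\mid w\right)\right|\leq Cn^{-\kappa/2}\log^2n,
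\]
where $(x,\lambda)$ is a new example.
\end{thm}

Suppose that $n/d$ is bounded away from zero and infinity. The second condition holds for the sum of any random vector and an independent $\mathcal N(0,s^2\mathbf I/d)$ vector, because the integral is then at most $\sqrt{d/(2\pi s^2)}$. Conditioning on an event $\{\|x\|\leq R\}$ of probability at least $1/2$ only changes the constants. In particular, the theorem covers $x\sim\mathcal N(0,\Sigma/d)$ when the eigenvalues of $\Sigma$ are bounded above and below, since the truncation has an exponentially small effect.

For other kernels, or for discrete inputs, non-degeneracy can be enforced by perturbing the targets. Notice that the next statement compares the estimates with the leave-one-out predictions of the \emph{unperturbed} machine.

\begin{thm}\label{thm:jitter}
Suppose only that (\ref{eq:flat}) holds for some $q>2$. Add to the targets $y_i$ independent variables that are uniform on $[-h,h]$, where $h=n^{-2\kappa/3}$, and let $\tilde z_i$ be the span estimates for the perturbed problem. Then, for a constant $C$ that depends only on $\psi,R,q,B$,
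\[
\E\left[\frac1n\sum_{i=1}^n\left|\tilde z_i-z_i^{\loo}\right|\right]\leq Cn^{-\kappa/3}\log^2n .
\]
\end{thm}

\section{Conclusions}

The span rule has been shown to be consistent in high dimension without assuming that the support vectors stay fixed. The resolvent variables reduce the question to a bound on the probability of a small slack, which follows from a change of variables in one dimension. Several questions are left open. We do not expect the exponent $\kappa$ to be optimal, and we have not treated an unpenalized offset. For classification with non-linear kernels, we have established non-degeneracy only after perturbing the targets.

\appendix

\section*{Appendix A}

We collect here the known facts that are used in the proofs.

\subsection*{Proximal maps}

Given a set $I$ of examples, define
\begin{equation}\label{eq:prox}
P(b)=\arg\min_{u\in\Hs}\left(\sum_{j\in I}\psi(\ip{\phi_j}u-y_j)+\frac{\|u-b\|^2}2\right).
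\end{equation}
The map $P$ is monotone and non-expansive. We have $u=P(b)$ if and only if $u=b+\sum_{j\in I}c_j\phi_j$ with $-c_j\in\partial\psi(\ip{\phi_j}u-y_j)$. If $I$ contains all the indices except $i$, then (\ref{eq:kkt}) gives
\begin{equation}\label{eq:force}
w^{(i)}=P(0),\qquad w=P(c_i\phi_i),\qquad \|w-w^{(i)}\|\leq LR .
\end{equation}
In particular, $|z_i-z_i^{\loo}|\leq LR^2$ and $|\hat z_i-z_i^{\loo}|\leq2LR^2$.

\subsection*{Semialgebraic functions}

A function whose graph is defined by polynomial inequalities and real quantifiers is semialgebraic. A semialgebraic function of one variable is continuously differentiable outside a finite set, and the inverse image of an interval is a finite union of points and intervals \citep{Dries98}.

\subsection*{Probabilistic inequalities}

\begin{enumerate}
\item[(P1)] Let $\chi:\R\to[0,1]$ be $M$-Lipschitz, $k\leq n$, and
\[
Y=\sup_{\|u\|\leq1}\sum_{j=1}^k\left(\chi(\ip u{\phi_j})-\E\chi(\ip u\phi)\right).
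\]
Symmetrization and contraction give $\E Y\leq2MR\sqrt n$, and the bounded differences inequality gives $\Prob(Y\geq\E Y+s)\leq e^{-2s^2/n}$ \citep{BLM13}.
\item[(P2)] Let $\xi_1,\ldots,\xi_k$, $k\leq n$, be independent copies of $\xi\in\Hs$, with $\|\xi\|\leq R$ and $\|\E\,\xi\otimes\xi\|\leq b/n$. Then $\|\sum_j\xi_j\otimes\xi_j\|\leq C(R,b)\log n$ with probability at least $1-1/n$. This follows from Lemma 1 of \citet{Oliveira10}, whose bound does not depend on the dimension and so passes to $\Hs$ by finite-dimensional projection.
\item[(P3)] Let $x$ be log-concave, $g\neq0$ a polynomial of degree at most $k$, and $q\geq1$. Then $\Prob(|g(x)|\leq t)\leq Cqk\,(t/\|g(x)\|_{L^q})^{1/k}$, with an absolute constant $C$ \citep{CW01}. For linear $g$, taking $t=2\|g(x)\|_{L^2}$ gives $\|g(x)\|_{L^q}\leq3Cq\|g(x)\|_{L^2}$.
\item[(P4)] Consider a symmetric learning algorithm and a loss with values in $[0,1]$. Let $\beta$ be the expected absolute change of the loss at a new example when one training example is deleted. Then the mean squared difference between the leave-one-out error and the risk is at most $1/(2n)+3\beta$ \citep[Lemma 9]{BE02}.
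\end{enumerate}

\section*{Appendix B}

We write $a\lesssim b$ if $a\leq Cb$, where $C$ depends only on the parameters allowed in the statement being proved, and never on $\rho$. All the errors are bounded, so $n$ may be assumed larger than a constant of the same kind. The first two lemmas are deterministic.

\begin{lem}\label{lem:response}
Let $w,c,A,d_j$ refer to the problem with examples in $I$, and let $P$ be as in (\ref{eq:prox}). Let $A^-\subseteq A\subseteq A^+\subseteq I$, $G=\Pi(A^+)$ and $Q=\Pi(A^-)$. Let $b\in\Hs$, and suppose that $b-Qb=\sum_{j\in A^-}\beta_j\phi_j$, with
\[
|\beta_j|\leq d_j\quad(j\in A^-),\qquad |\ip{\phi_j}{Gb}|\leq d_j\quad(j\in I\setminus A^+).
\]
Then $\|P(b)-w-Gb\|\leq\|(Q-G)b\|$.
\end{lem}

\begin{proof}
Put $u=w+Gb$. Let $\tilde c_j=c_j-\beta_j$ for $j\in A^-$, and $\tilde c_j=c_j$ otherwise. In passing from $w$ to $u$, the residuals with $j\in A^+$ do not move, and the others move by at most $d_j$. By (\ref{eq:d}), $-\tilde c_j\in\partial\psi(\ip{\phi_j}u-y_j)$ for all $j$. Moreover, $u=\tilde b+\sum_j\tilde c_j\phi_j$ with $\tilde b=b-(Q-G)b$. Hence $u=P(\tilde b)$, and the claim follows because $P$ is non-expansive.
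\end{proof}

The next lemma is in the spirit of the estimate of \citet{Wegner81} for random Schr\"odinger operators, which also averages over a parameter that acts monotonically.

\begin{lem}\label{lem:slack}
Fix all the examples except the first, and let $w_0$ be the solution computed from them. Let $\phi_1=a+te$ and $y_1=y_0-\tau t$, where $a,e\in\Hs$, $y_0,\tau\in\R$, and $t$ ranges over an interval on which $\|\phi_1\|\leq R$. If
\[
\mu:=\tau+\ip e{w_0}-2LR\|e\|>0,
\]
then the set $\{t:\sigma_1\leq s\}$ has Lebesgue measure at most $4m(1+2R)s/\mu$.
\end{lem}

\begin{proof}
Let $P$ be the map (\ref{eq:prox}) of the fixed examples, and put
\[
\zeta(\gamma,t)=\ip{\phi_1(t)}{P(\gamma\phi_1(t))}-y_1(t).
\]
By (\ref{eq:force}), $r_1=\zeta(c_1,t)$. Since $P$ is monotone, $\zeta$ is non-decreasing in $\gamma$. For $|\gamma|\leq L$ and $t<t'$, non-expansiveness gives
\begin{align*}
\zeta(\gamma,t')-\zeta(\gamma,t)&=(t'-t)\left(\tau+\ip e{P(\gamma\phi_1(t'))}\right)+\ip{\phi_1(t)}{P(\gamma\phi_1(t'))-P(\gamma\phi_1(t))}\\
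&\geq\mu(t'-t).
\end{align*}
Suppose that $v_1(t')\leq v_1(t)$. By (\ref{eq:minty}), $r_1(t')\leq r_1(t)$ and $c_1(t')\geq c_1(t)$. The latter implies $r_1(t')\geq\zeta(c_1(t),t')>r_1(t)$, a contradiction. Thus, $v_1$ is strictly increasing.

The vector $c(t)$ is the least norm solution of (\ref{eq:res}), and the entries of $\mathbf K$ are polynomials in $t$. Hence $c(t)$ is semialgebraic. After removing finitely many points, we are left with open intervals on each of which $c$ is continuously differentiable and every $v_j$ stays either at a breakpoint or inside one linear piece of $J$. On such an interval $A$ is constant, $\dot c_j=0$ for $j\notin A$, and $\dot r_j=0$ for $j\in A$. Let $G=\Pi(A\setminus\{1\})$. The vector
\[
\dot w=\dot c_1\phi_1+c_1e+\sum_{j\in A\setminus\{1\}}\dot c_j\phi_j
\]
is orthogonal to $\phi_j$ for $j\in A\setminus\{1\}$, so that $\dot w=G\dot w=G(\dot c_1\phi_1+c_1e)$. Therefore,
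\[
\dot r_1-\dot c_1S_1^2=\tau+\ip ew+c_1\ip{\phi_1}{Ge}\geq\mu .
\]
This gives $\dot v_1\geq\mu$ if $1\notin A$, and $S_1^2\dot v_1\geq\mu$ if $1\in A$. In the second case, $\sigma_1\leq s$ implies $S_1^2\leq\min\{R^2,s^2/d_1^2\}$. Let $d(v)$ be the distance from $v$ to the $2m$ breakpoints. Changing variable from $t$ to $v_1$, we bound the measure of the set by
\[
\frac1\mu\int_\R\left(\one_{\{d(v)\leq s\}}+\min\left\{R^2,\frac{s^2}{d(v)^2}\right\}\right)dv\leq\frac{2m(2s+4Rs)}\mu .\qedhere
\]
\end{proof}

The first part of the following lemma is an instance of the small-ball method \citep{KM15}.

\begin{lem}\label{lem:flat}
Let the features be $(\theta,q,B)$-spread. There are a constant $B_1$ and an event $F$, determined by $\phi_1,\ldots,\phi_{n-1}$, such that $\Prob(F^c)\lesssim1/n$ and, on $F$, the set
\[
U=\{u:\|u\|\leq1,\ |u|_q\leq B_1/\sqrt n\}
\]
has the following properties:
\begin{enumerate}
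\item If $\|u\|\leq1$ and $|\ip u{\phi_j}|\leq n^{-1/2}$ for at least $2\theta n$ indices $j<n$, then $u\in U$,
\item If $u\in U$, then $\sum_{j<n}\ip u{\phi_j}^2\lesssim\log n$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\theta=0$, take $B_1=B$, so that $U$ is the unit ball and the first property is trivial. Otherwise, let $t=t_0/\sqrt n$ with $t_0=\max\{2,8R/\theta\}$. Let $\chi$ equal one on $[-t/2,t/2]$, vanish outside $[-t,t]$, and be linear in between. In (P1), with $k=n-1$, we have $\E Y\leq\theta n/2$, and so $Y\leq\theta n$ with probability at least $1-e^{-\theta^2n/2}$. On this event, any $u$ as in the first property satisfies
\[
2\theta n\leq n\,\Prob(|\ip u\phi|\leq t)+\theta n .
\]
By Definition \ref{def:spread}, $u\in U$ with $B_1=B(t_0+1)$.

Now let $D=\mathbf I+nB_1^{-2}\,\E\,\phi\otimes\phi$ and $\xi_j=D^{-1/2}\phi_j$. These vectors satisfy the hypotheses of (P2) with $b=B_1^2$. For $u\in U$ we have $\ip u{Du}\leq2$, and thus $\sum_{j<n}\ip u{\phi_j}^2\leq2\|\sum_{j<n}\xi_j\otimes\xi_j\|$. The second property follows from (P2).
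\end{proof}

The following notation is used in Lemma \ref{lem:stable} and in the proofs of Theorems \ref{thm:main} and \ref{thm:small}. Quantities computed from the first $n-1$ examples are written without a prime, and those computed from all $n$ examples carry a prime. Thus, $\Omega=\{|A'|\geq5\theta n\}$. Put
\[
\phi=\phi_n,\qquad\gamma=c_n',\qquad\delta=w'-w=P(\gamma\phi)-P(0),\qquad M=A'\setminus\{n\}.
\]
Let $N_s=\{j<n:\sigma_j\leq s\}$ and $N_s'=\{j<n:\sigma_j'\leq s\}$. For $s\geq1/n$, both sets have expected size at most $\rho sn$. With $\nu=1-2/q$, we use the three scales
\[
s_0=n^{-1/3}\ \leq\ \varepsilon=n^{-\nu/3}\ \leq\ \eta=n^{-\nu/9}=n^{-\kappa}.
\]
Let $\Gamma=F$ if $\theta=0$, and $\Gamma=F\cap\{\max(|N_\eta|,|N_\eta'|)+1\leq\theta n\}$ otherwise. By Markov's inequality, $\Prob(\Gamma^c)\lesssim\rho\eta$.

\begin{lem}\label{lem:stable}
Under the hypotheses of Theorem \ref{thm:main}, on the event $\Gamma\cap\{\max(|A|,|M|)\geq4\theta n\}$,
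\[
|A\setminus M|\leq|N_{s_0}'|+Cn^{2/3}\log n,\qquad|M\setminus A|\leq|N_{s_0}|+Cn^{2/3}\log n .
\]
In particular, if $\theta>0$ and $n$ is large, both sizes are at most $2\theta n-1$.
\end{lem}

\begin{proof}
We first show that $\delta/(LR)\in U$. This vector is in the unit ball by (\ref{eq:force}), which suffices if $\theta=0$. Let $\theta>0$. From $\delta=\gamma\phi+\sum_{j<n}(c_j'-c_j)\phi_j$ we obtain
\[
\sum_{j<n}(c_j-c_j')\ip{\phi_j}\delta=\gamma\ip\phi\delta-\|\delta\|^2\leq L^2R^2 .
\]
Since $\ip{\phi_j}\delta=r_j'-r_j$ and $\partial\psi$ is monotone, every term of the sum is non-negative. Suppose that $|A|\geq4\theta n$, and let $j\in A\setminus N_\eta$. If $r_j'\neq r_j$, then $-c_j'$ is not interior to $\partial\psi(r_j)$, so that $|c_j-c_j'|\geq d_j>\eta/R$. It follows that
\[
\sum_{j\in A\setminus N_\eta}|\ip{\phi_j}\delta|\leq L^2R^3/\eta .
\]
The sum has at least $3\theta n$ terms, and at most $LR^2\sqrt n/\eta\leq\theta n$ of them exceed $LR/\sqrt n$. By Lemma \ref{lem:flat}, $\delta/(LR)\in U$. If instead $|M|\geq4\theta n$, the same argument applies to $M\setminus N_\eta'$.

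Lemma \ref{lem:flat} now gives $\sum_{j<n}\ip{\phi_j}\delta^2\lesssim\log n$. Hence, $|\ip{\phi_j}\delta|>s_0$ for at most $Cn^{2/3}\log n$ indices. A margin example has its residual at a kink, so (\ref{eq:d}) yields
\begin{equation}\label{eq:cross}
\sigma_j'\leq|\ip{\phi_j}\delta|\quad(j\in A\setminus M),\qquad\sigma_j\leq|\ip{\phi_j}\delta|\quad(j\in M\setminus A).
\end{equation}
The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By exchangeability, it suffices to bound $\E[\one_\Omega\Delta]$, where
\[
\Delta=\left|\ip\phi\delta-\gamma\|\Pi(M)\phi\|^2\right|\leq2LR^2 .
\]

\emph{Step 1: an event independent of $\phi$.} Let $F_0=F$ if $\theta=0$, and $F_0=F\cap\{|A\setminus N_\eta|\geq2\theta n+1\}$ otherwise. On $\Omega\cap\Gamma$ we have $|M|\geq4\theta n$, so that Lemma \ref{lem:stable} applies. For $\theta>0$, it gives
\[
|A\setminus N_\eta|\geq(5\theta n-1)-(2\theta n-1)-(\theta n-1)=2\theta n+1 .
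\]
Thus, $\Omega\cap\Gamma\subseteq F_0$. The event $F_0$ depends only on the first $n-1$ examples. On $F_0$, Lemma \ref{lem:flat} shows that $U$ contains every vector of the unit ball that is orthogonal to all the $\phi_j$, $j\in A\setminus N_\eta$, with at most one exception.

\emph{Step 2: comparison projections.} For $s\in\{\varepsilon,\eta\}$, put
\[
G_s=\Pi(A\cup N_s),\qquad Q_s=\Pi(A\setminus N_s).
\]
These projections are independent of $\phi$, and $G_\eta\preceq G_\varepsilon\preceq Q_\varepsilon\preceq Q_\eta$. The projection $Q_s-G_s$ has rank at most $|N_s|$, and on $F_0$ the unit vectors of its range belong to $U$. Summing over an orthonormal basis of the range, we get
\begin{equation}\label{eq:gap}
\E\left[\one_{F_0}\|(Q_s-G_s)\phi\|^2\right]\leq\frac{B_1^2}n\,\E|N_s|\lesssim\rho s .
\end{equation}
For $j\in A\setminus N_s$ we have $S_j>s/L$. The corresponding vectors $\phi_j$ are therefore linearly independent. Let $u_j^s$ be the dual basis in their linear span. The norm of $u_j^s$ is the reciprocal of the distance from $\phi_j$ to the span of the other vectors of the family, and this distance is at least $S_j$. Hence,
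\begin{equation}\label{eq:dual}
\phi-Q_s\phi=\sum_{j\in A\setminus N_s}\ip{u_j^s}\phi\,\phi_j,\qquad\|u_j^s\|\leq1/S_j .
\end{equation}
By Step 1, on $F_0$ all the vectors $S_ju_j^s$ and $G_\varepsilon\phi_j/R$ belong to $U$.

\emph{Step 3: the true change of the prediction.} Let $E$ be the event on which
\begin{gather*}
LS_j|\ip{u_j^\varepsilon}\phi|\leq\varepsilon\quad(j\in A\setminus N_\varepsilon),\qquad L|\ip{G_\varepsilon\phi_j}\phi|\leq\varepsilon\quad(j<n),\\
LR\,\|(Q_\varepsilon-G_\varepsilon)\phi\|\leq\eta/2 .
\end{gather*}
Condition on the first $n-1$ examples, and use Markov's inequality, a union bound, and (\ref{eq:gap}). We obtain
\[
\Prob(F_0\setminus E)\lesssim n\left(\frac1{\varepsilon\sqrt n}\right)^q+\frac{\rho\varepsilon}{\eta^2}=n^{-q\nu/6}+\rho\eta\lesssim\rho\eta .
\]
Recall that $d_j>\varepsilon/S_j$ for $j\in A\setminus N_\varepsilon$, and $d_j>\varepsilon$ for $j\notin A\cup N_\varepsilon$. Thus, on $E$, Lemma \ref{lem:response} applies with $A^-=A\setminus N_\varepsilon$, $A^+=A\cup N_\varepsilon$ and $b=\gamma\phi$, whatever the value of $\gamma\in[-L,L]$. It gives $\|\delta-\gamma G_\varepsilon\phi\|\leq\eta/(2R)$. Consequently,
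\begin{equation}\label{eq:secant}
\left|\ip\phi\delta-\gamma\|G_\varepsilon\phi\|^2\right|\leq\frac\eta2,\qquad\max_{j<n}|\ip{\phi_j}\delta|\leq\varepsilon+\frac\eta2\leq\eta .
\end{equation}

\emph{Step 4: the span.} We work on $\Omega\cap\Gamma\cap E$. By (\ref{eq:cross}) and (\ref{eq:secant}), $M\subseteq A\cup N_\eta$. Hence, $\Pi(M)-G_\eta$ is a projection. Put $X=\|(\Pi(M)-G_\eta)\phi\|$. Then
\[
\|\Pi(M)\phi\|^2-\|G_\eta\phi\|^2=X^2,\qquad0\leq\|G_\varepsilon\phi\|^2-\|G_\eta\phi\|^2\leq\|(Q_\eta-G_\eta)\phi\|^2,
\]
and (\ref{eq:secant}) gives
\begin{equation}\label{eq:delta}
\Delta\leq\eta/2+LX^2+L\|(Q_\eta-G_\eta)\phi\|^2 .
\end{equation}
If $X>0$, let $e=(\Pi(M)-G_\eta)\phi/X$. This unit vector is orthogonal to the range of $G_\eta$ and to $\phi_j$ for $j\in M$. Since $|M|\geq2\theta n$, Lemma \ref{lem:flat} gives $\sum_{j<n}\ip e{\phi_j}^2\lesssim\log n$. Let $I=A\setminus(N_\eta\cup M)$. By (\ref{eq:dual}),
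\[
X=\ip e\phi=\ip e{(Q_\eta-G_\eta)\phi}+\sum_{j\in I}\ip{u_j^\eta}\phi\ip e{\phi_j}.
\]
The Cauchy-Schwarz inequality yields
\begin{equation}\label{eq:X}
X^2\lesssim\|(Q_\eta-G_\eta)\phi\|^2+Z\log n,\qquad Z:=\sum_{j\in I}\ip{u_j^\eta}\phi^2 .
\end{equation}
The set $I$ depends on $\phi$, so we apply H\"older's inequality jointly to the expectation and the sum:
\[
\E[\one_{\Omega\cap\Gamma}Z]\leq\Big(\E\big[\one_{\Omega\cap\Gamma}|A\setminus M|\big]\Big)^{\nu}\Big(\E\Big[\one_{F_0}\sum_{j\in A\setminus N_\eta}|\ip{u_j^\eta}\phi|^q\Big]\Big)^{2/q}.
\]
By Lemma \ref{lem:stable}, the first factor is $\lesssim(\rho n^{2/3}\log n)^\nu$. In the second factor, the event, the index set and the vectors $u_j^\eta$ are independent of $\phi$, and $|u_j^\eta|_q\leq LB_1/(\eta\sqrt n)$. This factor is therefore $\lesssim n^{-\nu}\eta^{-2}$. Since $n^{-\nu/3}=\eta^3$, we conclude that
\[
\E[\one_{\Omega\cap\Gamma}Z]\lesssim\rho\eta\log n .
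\]
Together with (\ref{eq:gap}), (\ref{eq:delta}) and (\ref{eq:X}), this gives $\E[\one_{\Omega\cap\Gamma\cap E}\Delta]\lesssim\rho\eta\log^2n$. The rest of $\Omega$ has probability at most $\Prob(\Gamma^c)+\Prob(F_0\setminus E)\lesssim\rho\eta$, and (\ref{eq:main}) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
By Theorem \ref{thm:main}, $\hat z_i$ may be replaced with $z_i^{\loo}$. For a new example, (\ref{eq:flat}) and (\ref{eq:force}) give $\E|\ip\phi{w-w^{(n)}}|\leq BLR/\sqrt n$. By (P4), the expected distance between the leave-one-out error and the risk is $\lesssim n^{-1/4}\leq n^{-\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Let $\phi$ be uniform on an orthonormal basis of $\R^n$, so that $|u|_2=\|u\|/\sqrt n$. Let $y$ be independent of $\phi$ and uniform on $[1/4,1/2]$. The problem is $48$-non-degenerate by the first part of Theorem \ref{thm:reg}, and it decouples along the basis. With probability $(1-1/n)^{n-1}/2\geq1/(2e)$, exactly one index $j\neq1$ has $\phi_j=\phi_1$, and $y_1<y_j$. In this case, (\ref{eq:kkt}) gives $z_1=y_1$, $c_j=1$ and $c_1=y_1-1$. Since $j\notin A$, we have $S_1=1$ and $\hat z_1=1$. On the other hand, $z_1^{\loo}=y_j\leq1/2$.
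\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernels}]
In the first case, all the functions in the space are polynomials of bounded degree, and the claim is (P3). In the second case, let $K=h(x^Tx')$ and fix an integer $k\geq4/\beta$. Write $K=K_1+K_2$, where $K_1$ contains the terms of degree less than $k$. A function $u$ of the unit ball splits as $u_1+u_2$, where $u_1$ is a polynomial of degree less than $k$ and $u_2$ is in the unit ball of the space with kernel $K_2$. Let $x'$ be an independent copy of $x$. Bounding the operator norm of the covariance by its Hilbert-Schmidt norm, and using (P3) conditionally on $x'$, we get
\[
\E u_2(x)^2\leq\left(\E K_2(x,x')^2\right)^{1/2}\leq h(1)\left(\E|x^Tx'|^{2k}\right)^{1/2}\lesssim n^{-\beta k/2}\leq n^{-2}.
\]
Since $u_2(x)^2\leq h(1)$, it follows that $\|u_2(x)\|_{L^4}\lesssim n^{-1/2}$. If $\Prob(|u(x)|\leq t)\geq\theta$, then Markov's inequality gives $\Prob(|u_1(x)|\leq t+Cn^{-1/2})\geq\theta/2$. By (P3), $\|u_1(x)\|_{L^4}\lesssim t+n^{-1/2}$, and the same bound holds for $u$.

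Finally, the unit ball for the kernel $e^{-a\|x-x'\|^2}$ is obtained from that for $e^{2ax^Tx'}$ by multiplying the functions by $e^{-a\|x\|^2}\in[e^{-a},1]$. This changes $B$ by a factor of at most $e^a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Condition on all the data except $y_1$, and apply Lemma \ref{lem:slack} with $e=0$ and $\tau=1$. The values of $y_1$ for which $\sigma_1\leq s$ form a set of measure at most $4m(1+2R)s$, for any sample size.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
By exchangeability, we must bound $\E[\one_{\Omega^c}|\ip\phi\delta|]$. Lemma \ref{lem:stable} shows that, on $\Gamma$,
\begin{equation}\label{eq:chain}
|A'|<5\theta n\quad\Longrightarrow\quad|A|<7\theta n\quad\Longrightarrow\quad|A'|\leq9\theta n .
\end{equation}
Let $\zeta(g)=\ip\phi{P(g\phi)}$. This function is non-decreasing, it does not depend on $y_n$, and $r_n'=\zeta(\gamma)-y_n$. For each kink $t$ with $\partial\psi(t)=[a,b]$, consider the interval
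\[
I_t=\left(\zeta(-b)-t,\ \zeta(-a)-t\right).
\]
Let $y_n\in I_t$. If $v_n'\leq t+a$, then (\ref{eq:minty}) gives $r_n'\leq t$ and $\gamma\geq-a$, which contradicts $\zeta(-a)-y_n>t$. The case $v_n'\geq t+b$ is excluded in the same way. Thus, $n\in A'$ and $r_n'=t$. In particular, the intervals $I_t$ are disjoint. Their total length $W$ is the increment of $\zeta$ over the range of $-\partial\psi$. This range contains $\gamma$ and, by the second condition, zero. Hence $|\ip\phi\delta|=|\zeta(\gamma)-\zeta(0)|\leq W$.

Let $H$ be the event that all the $I_t$ lie in $[-T,T]$. Comparing $w'$ with zero in (\ref{eq:primal}) gives $\sum_i\psi(r_i')\leq\sum_i\psi(-y_i)$. Since $\psi$ grows linearly in both directions, $\E|z_n'|\leq C_0(1+\E|y|)$. The intervals lie within a distance of $z_n'$ that depends only on $\psi$ and $R$. After enlarging $C_0$, we obtain $\Prob(H^c)\leq C_0(1+\E|y|)/T$.

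The variable $W$ and the events $H$ and $\{|A|<7\theta n\}$ do not involve $y_n$. Integrating over $y_n$, and using (\ref{eq:chain}) and exchangeability,
\begin{align*}
p\,\E\left[W\one_H\one_{\{|A|<7\theta n\}}\right]&\leq\Prob\left(n\in A',\ |A|<7\theta n\right)\\
&\leq\Prob\left(n\in A',\ |A'|\leq9\theta n\right)+\Prob(\Gamma^c)\leq9\theta+\Prob(\Gamma^c).
\end{align*}
By the first implication in (\ref{eq:chain}),
\[
\E[\one_{\Omega^c}|\ip\phi\delta|]\leq\frac{9\theta+\Prob(\Gamma^c)}p+LR^2\left(\Prob(H^c)+\Prob(\Gamma^c)\right),
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:svm}]
We first bound from below the norm of the solution $w_0$ computed from $k$ examples, $n-2\leq k\leq n-1$. Let $b=\sum_{j\leq k}\phi_j$ and $\Lambda=\|\sum_{j\leq k}\phi_j\otimes\phi_j\|$. The coefficients of $w_0$ lie in $[0,L]$, and equal $L$ unless $\ip{\phi_j}{w_0}\geq1$. There are at most $\Lambda\|w_0\|^2$ such exceptions. Therefore $\|Lb-w_0\|\leq L\Lambda\|w_0\|$, which implies
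\[
\|w_0\|\geq\frac{L\|b\|}{1+L\Lambda}.
\]
We have $\E\|b\|^2\geq k/B$. By (\ref{eq:flat}), $\|\E\phi\|\leq B/\sqrt n$, and so $\E\|b-\phi_1\|^2\lesssim n$. The Efron-Stein inequality and (\ref{eq:flat}) give
\[
\mathrm{Var}\,\|b\|^2\leq k\,\E\left(2\ip{\phi_1}{b-\phi_1}+\|\phi_1\|^2\right)^2\lesssim n .
\]
By Chebyshev's inequality and (P2), outside an event of probability $\lesssim1/n$,
\begin{equation}\label{eq:norm}
\|w_0\|\gtrsim\sqrt n/\log n .
\end{equation}

Condition on $k$ examples for which (\ref{eq:norm}) holds, and add an independent example $\phi$. Its density at a point $a$ is at most $f(a)+f(-a)$. Apply Lemma \ref{lem:slack} on each line with direction $e=w_0/\|w_0\|$, with $\tau=0$. For large $n$ we have $\mu\geq\|w_0\|/2$. By the second condition of the theorem, the slack $\sigma$ of the added example satisfies
\[
\Prob(\sigma\leq s)\leq2B\sqrt n\;\frac{8(1+2R)s}{\|w_0\|}\lesssim s\log n .
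\]
Hence, the problem is $\rho$-non-degenerate with $\rho\lesssim\log n$, and the first claim follows from Theorem \ref{thm:main} with $\theta=0$.

The same condition bounds the density of $\ip\phi e$ by $2B\sqrt n$. Together with (\ref{eq:norm}), this gives
\begin{equation}\label{eq:anti}
\Prob(|\ip\phi{w_0}|\leq t)\lesssim t\log n+1/n .
\end{equation}
The events $\{\hat z_i\leq0\}$ and $\{z_i^{\loo}\leq0\}$ can differ only if $|z_i^{\loo}|\leq t$ or $|\hat z_i-z_i^{\loo}|>t$. With $t=n^{-\kappa/2}\log n$, this has probability $\lesssim n^{-\kappa/2}\log^2n$. It remains to compare the leave-one-out error with the risk. For a new example, (\ref{eq:flat}) and (\ref{eq:force}) give $\Prob(|\ip\phi{w-w^{(n)}}|>t)\lesssim1/(nt^2)$. Taking $t=n^{-1/3}$ here and in (\ref{eq:anti}), we see that (P4) applies with $\beta\lesssim n^{-1/3}\log n$. Since $\kappa/2<1/6$, the second claim follows.
\end{proof}

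\begin{proof}[Proof of Theorem \ref{thm:jitter}]
The perturbed targets $\tilde y_j$ have conditional density at most $1/(2h)$. Let $\tilde w^{(i)}$ be the leave-one-out solution for the perturbed problem. By Theorems \ref{thm:main} and \ref{thm:reg},
\[
\E|\tilde z_i-\ip{\phi_i}{\tilde w^{(i)}}|\lesssim h^{-1}n^{-\kappa}\log^2n .
\]
Let $c_j,r_j$ and $\tilde c_j,\tilde r_j$ be the coefficients and residuals of $w^{(i)}$ and $\tilde w^{(i)}$. By monotonicity, $(\tilde c_j-c_j)(\tilde r_j-r_j)\leq0$, so that
\[
\|\tilde w^{(i)}-w^{(i)}\|^2=\sum_{j\neq i}(\tilde c_j-c_j)(\tilde r_j-r_j+\tilde y_j-y_j)\leq2Lhn .
\]
Both solutions are independent of $\phi_i$. By (\ref{eq:flat}), $\E|\ip{\phi_i}{\tilde w^{(i)}}-z_i^{\loo}|\leq B\sqrt{2Lh}$. Adding the two bounds with $h=n^{-2\kappa/3}$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Auddy et~al.(2024)]{Auddy24} A.~Auddy, H.~Zou, K.~Rahnama Rad, and A.~Maleki. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. \emph{IEEE Transactions on Information Theory}, 70, 2024.

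\bibitem[Bellec(2025)]{Bellec25} P.~C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference. arXiv preprint, 2025.

\bibitem[Boucheron et~al.(2013)]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Bousquet and Elisseeff(2002)]{BE02} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Carbery and Wright(2001)]{CW01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters}, 8:233--248, 2001.

\bibitem[Chapelle et~al.(2002)]{Chapelle02} O.~Chapelle, V.~Vapnik, O.~Bousquet, and S.~Mukherjee. Choosing multiple parameters for support vector machines. \emph{Machine Learning}, 46:131--159, 2002.

\bibitem[Dinuzzo(2010)]{Dinuzzo10} F.~Dinuzzo. Fixed-point and coordinate descent algorithms for regularized kernel methods. arXiv preprint, 2010.

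\bibitem[van~den Dries(1998)]{Dries98} L.~van~den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Gold and Sollich(2003)]{Gold03} C.~Gold and P.~Sollich. Model selection for support vector machine classification. \emph{Neurocomputing}, 55:221--249, 2003. arXiv:cond-mat/0203334.

\bibitem[Jaakkola and Haussler(1999)]{JH99} T.~Jaakkola and D.~Haussler. Probabilistic kernel regression models. In \emph{Artificial Intelligence and Statistics}, 1999.

\bibitem[Koltchinskii and Mendelson(2015)]{KM15} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015.

\bibitem[Minty(1962)]{Minty62} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29:341--346, 1962.

\bibitem[Oliveira(2010)]{Oliveira10} R.~I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electronic Communications in Probability}, 15:203--212, 2010.

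\bibitem[Opper and Winther(2000)]{OW00} M.~Opper and O.~Winther. Gaussian processes and SVM: mean field and leave-one-out. In \emph{Advances in Large Margin Classifiers}. MIT Press, 2000.

\bibitem[Rahnama Rad and Maleki(2020)]{RM20} K.~Rahnama Rad and A.~Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{Journal of the Royal Statistical Society B}, 82:965--996, 2020.

\bibitem[Sarafis et~al.(2018)]{Sarafis18} I.~Sarafis, C.~Diou, and A.~Delopoulos. Span error bound for weighted SVM with applications in hyperparameter selection. arXiv:1809.06124, 2018.

\bibitem[Vapnik and Chapelle(2000)]{VC00} V.~Vapnik and O.~Chapelle. Bounds on error expectation for support vector machines. \emph{Neural Computation}, 12:2013--2036, 2000.

\bibitem[Wang et~al.(2018)]{Wang18} S.~Wang, W.~Zhou, H.~Lu, A.~Maleki, and V.~Mirrokni. Approximate leave-one-out for fast parameter tuning in high dimensions. In \emph{International Conference on Machine Learning}, 2018.

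\bibitem[Wegner(1981)]{Wegner81} F.~Wegner. Bounds on the density of states in disordered systems. \emph{Zeitschrift f\"ur Physik B}, 44:9--15, 1981.

\end{thebibliography}

\end{document}
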